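# EXACT DEGREE THRESHOLDS FOR TAYLOR METHODS AT SEMISTABLE SOLUTIONS OF VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inclusions $0\in\varphi(z)+N_K(z)$, where $K$ is a polyhedral cone, and the methods that replace $\varphi$ by its Taylor polynomial of degree $d$. For every $p\ge1$ we construct a cone $K\subset\mathbb R^{60}$ and a matrix $A$ with two properties. For every smooth $\varphi$ with $\varphi(0)=0$ and $\varphi'(0)=A$, the solution $0$ is semistable and hemistable, and each method of degree $d\le p$ is locally well defined and has order at least $d+1$. For one such $\varphi$, no method of degree $d>p$ has a first iterate near $0$, for a set of starting points of density one at $0$. We also give a polynomial complementarity problem with a semistable and hemistable solution near which the cubic method fails from every other starting point.

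2020 *Mathematics Subject Classification*: 49J53, 65K15, 90C33.

*Key words and phrases*: generalized equations, semistability, hemistability, complementarity problems, Taylor methods.

## 1. Introduction

This study starts from the paper of Burnet and Pietrus [2], who adapt Bonnans's analysis of Newton's method [1] to a second order iteration. Given a smooth map $\varphi:\mathbb R^q\to\mathbb R^q$ and a set-valued map $F$, one looks for a solution $\bar z$ of

$$0\in\varphi(z)+F(z).\tag{1}$$

When $F$ is the normal cone map $N_K$ of a closed convex set $K$, this is a variational inequality. The iteration studied in [2] is

$$0\in\varphi(z_k)+\varphi'(z_k)(z_{k+1}-z_k)+M_k(z_{k+1}-z_k)^2+F(z_{k+1}),\tag{2}$$

where we regard $M_k$ as a bilinear map. The choice $M_k=\frac12\varphi''(z_k)$ gives the *cubic method*. It is the case $d=2$ of the *Taylor method of degree $d$*,

$$0\in\sum_{i=0}^d\frac1{i!}\varphi^{(i)}(z_k)(z_{k+1}-z_k)^i+F(z_{k+1}),\tag{3}$$

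and $d=1$ is Newton's method.

Under metric regularity, iterates exist and converge quadratically for $d=1$ (Dontchev [4]) and cubically for $d=2$ (Geoffroy, Hilout and Pietrus [6]). Semistability gives the same rates for convergent sequences [1, 2], but it does not make the subproblems solvable; see for instance [11, Example 5.5]. Bonnans therefore added a solvability condition, hemistability. This pair of hypotheses is still in use [3].

Theorem 5 of [2] asserts that cubically convergent iterates exist if $\bar z$ is semistable, $F(\bar z)$ has nonempty interior, $F$ has closed graph and $\varphi''$ is Lipschitz. A further hypothesis is needed. For $K=\mathbb R_+$ and $\varphi(z)=-z-z^4$, these conditions hold at $0$, yet the quadratic model at any $z_0\neq0$ is negative on all of $K$. Since this solution is not hemistable, the natural repair is to assume hemistability as well.

We show that this repair fails, and that the same failure occurs at every degree. Let $K$ be a cone, $\varphi(0)=0$ and $A=\varphi'(0)$. At a semistable solution, the method of degree $p$ is locally well defined for all smooth $\varphi$ with this linearization exactly when $(A,K)$ has a property that we call $p$-stability. Our main result is that **for every $p\ge 1$ some $p$-stable pair is not $(p+1)$-stable**. One can take for $K$ an orthant of dimension $18(p+1)^3+24$, or a polyhedral cone in the fixed space $\mathbb R^{60}$. Thus every integer $p+1\ge2$ occurs as the highest order that a linearization guarantees for the methods (3).

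The closest earlier work concerns the stability of complementarity problems. Gowda and Pang study affine perturbations in [7]. In [8] they pass from the linearized problem to the nonlinear one under a degree-theoretic hypothesis. Neither a nonzero topological degree nor metric regularity distinguishes between the methods (3). It is known that a linear complementarity problem of topological degree zero can be solvable for every right-hand side (Howe [10]; see also [14]). Hauk and Hurkens [9] found an equilibrium component of index zero that survives all payoff perturbations. Our polygon of solutions, along whose boundary a direction winds forward and back, was suggested by their example. We know of no earlier examples with a prescribed threshold in the polynomial degree.

Section 2 contains the definitions. Section 3 relates $p$-stability to the methods (2) and (3). The matrices are constructed in Section 4, and the main theorems are proved in Section 5.

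## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $a_+=\max(a,0)$. From now on $F=N_K$, where $K$ is a closed convex cone with dual cone $K^*$. The inclusion $0\in f(z)+N_K(z)$ is then the complementarity problem

$$\mathrm{CP}(f):\qquad z\in K,\quad f(z)\in K^*,\quad\langle z,f(z)\rangle=0.$$

We write $A+y+h$ for the map $z\mapsto Az+y+h(z)$. When $K$ is an orthant, the coordinates of $f(z)$ are called *rows*. The space $\mathcal P_p$ of polynomial maps of degree at most $p$ carries the norm $|h|=\sum_{i\ge0}\|h^{(i)}(0)\|$.

**Definition 1** ([1]). A solution $\bar z$ of (1) is *semistable* if for some $c_1,c_2>0$, the relations $\delta\in\varphi(z)+F(z)$ and $\|z-\bar z\|\le c_1$ imply $\|z-\bar z\|\le c_2\|\delta\|$. It is *hemistable* if for each $\alpha>0$ the inclusion $0\in\varphi(\hat z)+M(z-\hat z)+F(z)$ has a solution within distance $\alpha$ of $\bar z$ whenever $(\hat z,M)$ is close enough to $(\bar z,\varphi'(\bar z))$.

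**Definition 2.** A vector $y$ is *$p$-admissible* for $A$ if there are $\varepsilon,C>0$ such that $\mathrm{CP}(A+y+h)$ has a solution in $C\mathbb B$ for every $h\in\mathcal P_p$ with $|h|\le\varepsilon$. The pair $(A,K)$ is *$p$-stable* if $0$ is the only solution of $\mathrm{CP}(A)$ and every $y\ne0$ is $p$-admissible.

By scaling, positive multiples of a $p$-admissible vector are $p$-admissible.

**Definition 3.** Let $K$ be an orthant, and let $z$ be a solution of $\mathrm{CP}(A+y)$ with support $I$. We call $z$ *regular* if $A_{II}$ is nonsingular, at most one index $j$ satisfies $z_j=(Az+y)_j=0$, and $A_{jj}-A_{jI}A_{II}^{-1}A_{Ij}>0$ for such an index.

This is a special case of Robinson's strong regularity [12].

**Proposition 1.**

(i) *If $0$ is the only solution of $\mathrm{CP}(A)$, there is $c>0$ such that $\|z\|\le c\|y\|$ whenever $z$ solves $\mathrm{CP}(A+y)$.*

(ii) *If every $y\neq0$ is $p$-admissible, there are $\varepsilon,C>0$ such that $\mathrm{CP}(A+h)$ has a solution with $\|z\|\le C\|h(0)\|$ whenever $h\in\mathcal P_p$ and*
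$$\sum_{i=1}^p\|h^{(i)}(0)\|\,\|h(0)\|^{i-1}\le\varepsilon.$$
*In particular, $0$ is $p$-admissible, with solutions of size $O(|h|)$.*

(iii) *If $\mathrm{CP}(A+y)$ has a regular solution, then $y$ is $p$-admissible for all $p$.*

*Proof.* (i) Otherwise, normalizing $z$ and passing to a limit gives a nonzero solution of $\mathrm{CP}(A)$.

(ii) By compactness, the constants of Definition 2 can be chosen uniformly for $\|y\|=1$. If $r=\|h(0)\|>0$, apply the definition to $z\mapsto Az+h(rz)/r$ and multiply the solution by $r$. If $r=0$, take $z=0$.

(iii) Keep the coordinates outside $I\cup\{j\}$ at zero and eliminate $z_I$. What remains is at most a scalar problem with positive coefficient. So the solution extends to a Lipschitz function $Z$ of the right-hand side near $y$. For small $|h|$, the map $z\mapsto Z(y+h(z))$ is a contraction of a ball around $Z(y)$. ∎

We also use Bézout's inequality [5, Example 12.3.1]: a system of $n$ polynomial equations of degrees at most $d_1,\dots,d_n\ge1$ has at most $d_1\cdots d_n$ isolated solutions in $\mathbb C^n$.

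## 3. Convergence properties

**Theorem 2.** *Suppose that $0$ is the only solution of $\mathrm{CP}(A)$.*

(i) *Let $(A,K)$ be $p$-stable and $1\le d\le p$. Let $\varphi(0)=0$, $\varphi'(0)=A$, and let $\varphi^{(d)}$ be locally Lipschitz. Then $0$ is semistable and hemistable. There are $\alpha,\eta,C>0$ such that for $\|z_k\|\le\eta$, the subproblem (3) has a solution in $\alpha\mathbb B$, and each such solution satisfies*
$$\|z_{k+1}\|\le C\|z_k\|^{d+1}.$$
*If $p\ge2$, the same holds, with exponent $2$, for (2) with any bounded sequence $(M_k)$.*

(ii) *If $(A,K)$ is not $p$-stable, there are a $C^\infty$ map $\varphi$, with $\varphi-A$ vanishing to infinite order at $0$, and an open set $\Omega$ of Lebesgue density one at $0$, such that (3) has no solution in $\mathbb B$ for any $z_k\in\Omega$ and any $d\ge p$.*

*Proof.* Let $h$ have Lipschitz constant at most $1/(2c)$ on $\alpha\mathbb B$. By Proposition 1(i), every solution of $\mathrm{CP}(A+h)$ in $\alpha\mathbb B$ satisfies

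$$\|z\|\le2c\|h(0)\|.\tag{4}$$

(i) Taking $h=\varphi-A-\delta$ in (4) gives semistability. Proposition 1(ii), with $h$ affine, gives hemistability. Write the polynomial in (3) as $A+h$. Then $h(0)=O(\|z_k\|^{d+1})$, $h'(0)=O(\|z_k\|)$, and the higher derivatives of $h$ at $0$ are bounded. For small $\alpha$ and $\eta$, Proposition 1(ii) gives a solution and (4) gives the estimate. The argument for (2) is the same, with $h(0)=O(\|z_k\|^2)$.

(ii) Let $y$ fail to be $p$-admissible. For each $j\ge1$ there is $g_j\in\mathcal P_p$ with $|g_j|\le j^{-p}$ such that $\mathrm{CP}(A+y+g_j)$ has no solution in $j\mathbb B$. Put $h_j(z)=(y+g_j(jz))/j$. Then $|h_j|\to0$, and $\mathrm{CP}(A+h_j)$ has no solution in $\mathbb B$.

Choose a smooth function $\chi_j$ supported in the shell $2^{-j-1}<\|z\|<2^{-j}$ and equal to $1$ on an open set $\Omega_j$ filling at least the fraction $1-1/j$ of that shell. After replacing $(h_j)$ by a subsequence, we have $\|\chi_jh_j\|_{C^j}\le2^{-j}$. Set
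$$\varphi=A+\sum_j\chi_jh_j,\qquad\Omega=\bigcup_j\Omega_j.$$
The series converges with all its derivatives, and each term vanishes near $0$. At a point of $\Omega_j$, every Taylor polynomial of $\varphi$ of degree $d\ge p$ equals $A+h_j$. ∎

Thus $2$-stability supplies the convergent sequences that are assumed in [2, Theorem 2 and Corollary 3].

## 4. Semistability and solvability

All cones in this section are orthants. We build a problem whose solutions, for one right-hand side, form a polygon. Only a perturbation that oscillates many times can remove this polygon. Right-hand sides for which the polygon is unavailable are handled by additional variables, which the following lemma provides.

If $D_{II}$ is nonsingular, we denote by $Z_Iw$ the vector $z$ supported in $I$ with $(Dz+w)_I=0$.

**Lemma 3.** *Let $B$ be a matrix of order $n\ge5$. Write vectors of $\mathbb R^{3n+1}$ as $(x,v)$ with $x\in\mathbb R^{n-1}$, and let $\nu(x,v)$ be the sum of the coordinates of $v$. There are a matrix $D$ of order $3n+1$ and a family $\mathcal E$ of index sets $I$, with $D_{II}$ nonsingular, such that:*

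(i) *$\operatorname{rank}D\le\operatorname{rank}B+19$. The first $n$ rows of $D(x,0)$ equal $B(x,0)$, and the others are at least $-\sum_i x_i$ when $x\ge0$.*

(ii) *Every solution of $\mathrm{CP}(D)$ has $v=0$.*

(iii) *For $w\ne0$, the number $\mu(w):=\max_{I\in\mathcal E}\nu(Z_Iw)$ is positive. If $I$ attains the maximum, then $Z_Iw$ is positive on $I$ and $DZ_Iw+w$ is positive outside $I$.*

*Proof.* To the old indices $1,\dots,n$ add new indices $[k]$, $k\in\mathbb Z/(2n+1)\mathbb Z$. Introduce the following signed arcs, for all $k$ and $1\le i\le n$:
$$([k],[k+1]),\ (i,[i])\quad\text{with sign }+,\qquad([k],[k+3]),\ (i,[i+n])\quad\text{with sign }-.$$
The underlying graph is simple, and each new index has at most one old neighbour. There are no triangles: a sum of three numbers from $\{\pm1,\pm3\}$ is odd and has modulus less than $2n+1$, and $[i]$, $[i+n]$ are not adjacent. Let $\mathcal E$ be the set of edges.

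Put $B$ in the upper left corner of $D$, and set $D_{ll}=1$ for new $l$. For an arc $(i,l)$ with sign $\pm$, set
$$D_{li}=-1,\qquad D_{il}=-D_{ii}\mp\eta,$$
where $\eta\in(0,1)$ is chosen below. These entries have modulus at most $L=2+\max|B_{ij}|$. All other entries will be at least $2L+1$.

To keep the rank small, number the columns. A row with $s$ prescribed entries can be completed by the values of a polynomial of degree at most $2s$ in the column number. Indeed, take an interpolant and add a large multiple of the squared product of the linear factors vanishing at the prescribed columns. The new rows have $s\le6$, and the rows of the upper right block have $s=2$. So the rank is at most $\operatorname{rank}B+13+5$, and the rest of (i) is clear.

For an arc $(i,l)$ and $I=\{i,l\}$, the vector $z=Z_Iw$ is given by
$$z_l=\lambda_I(w)/\eta,\qquad z_i=z_l+w_l,\qquad\text{where }\lambda_I(w)=\pm(w_i+D_{ii}w_l).$$
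Suppose all $\lambda_I(w)\le0$. The forms belonging to arcs between new indices add up to zero, so they all vanish. Hence $w_{[k+1]}=-w_{[k]}$ around an odd cycle, and all $w_{[k]}$ are zero. The remaining arcs give $\pm w_i\le0$, so $w=0$. Consequently $\max_I\lambda_I(w)\ge c_0\|w\|_\infty$ for all $w$ and some $c_0\in(0,1]$. Take $\eta=c_0/8$.

Let $\|w\|_\infty=1$. Since $\nu(Z_Iw)$ equals $z_l$ or $2z_l+w_l$, we have $\mu(w)\ge8$, and a maximizing $I$ has $z_l>3$. Then $z_i$ and $z_l$ exceed $2$ and are within a factor $2$ of each other.

Now let $k\notin I$. If $k$ is not adjacent to $l$, then $D_{kl}\ge2L+1$. Otherwise $k$ is not adjacent to $i$, and $k,i$ are not both old, so $D_{ki}\ge2L+1$. In both cases
$$(Dz+w)_k\ge\min(z_i,z_l)-1>0.$$
This proves (iii).

Finally, replace $D$ by $D+\tau\nu(\cdot)$, where $\tau$ is a small vector. The rank grows by at most one and (i) is preserved. So is (iii), by compactness of the unit sphere and strictness of the inequalities. A solution violating (ii) can be normalized by $\nu(z)=1$. If $J$ is its support, then $\tau_J=-D_{JJ}z_J$, with $z_J$ in an affine hyperplane of $\mathbb R^J$. Hence (ii) holds for all $\tau$ outside finitely many proper affine subspaces. ∎

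**The polygon.** Let $T_N$ be the Chebyshev polynomial of even degree $N\ge2$. Put
$$\gamma(s)=(s,s^2),\qquad s_k=5-\cos(k\pi/N)\quad(0\le k\le N).$$
Fix a polynomial $P$ on $\mathbb R^2$ such that

$$P(\gamma(s))=T_N(s-5).\tag{5}$$

Thus $P(\gamma(s_k))=(-1)^k$. Let $m=3N+4$, and let $\beta>0$ be small, with $s_k-s_{k-1}\ge3\beta$. Define affine functions $\ell_j(\xi)=\langle c_j,\xi\rangle+b_j$, $j\in\mathbb Z/m\mathbb Z$, by their values on the parabola:
$$\begin{aligned}\ell_0(\gamma(s))&=(s-3)(7-s),\\ \ell_{3k+2}(\gamma(s))&=(s-s_k)^2-\beta^2/4,\\ \ell_{3k+2\pm1}(\gamma(s))&=(s-s_k\mp\beta)^2+\beta^2/4\qquad(0\le k\le N).\end{aligned}$$
We call $j=3k+2$ *marked*, and give it the sign $\epsilon_j=(-1)^k$.

The line $\ell_0=0$ is a secant of the parabola. The other lines are tangents, at abscissae at least $\beta$ apart, shifted vertically by $\pm\beta^2/4$. At its own abscissa, each shifted tangent lies strictly above the others and below the secant. Therefore
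$$X=\{\xi;\ \ell_j(\xi)\ge0\text{ for all }j\}$$
has $m$ edges, numbered cyclically by $j$. It lies in the triangle $\ell_0,\ell_1,\ell_{m-1}\ge0$, whose vertices tend to $(5/2,4)$, $(5,24)$ and $(15/2,54)$ as $\beta\to0$. On the edge $3k+2$ we have $|\xi_1-s_k|\le3\beta/4$, so this edge shrinks to $\gamma(s_k)$.

We can therefore fix $\beta$, and then $\rho\in(0,\beta^2/8)$, such that $X_\rho=\{\xi;\ \ell_j(\xi)\ge-\rho\text{ for all }j\}$ is a compact subset of the open positive quadrant and, for $\xi\in X_\rho$:

* (a) the set $J(\xi)=\{j;\ \ell_j(\xi)\le\rho\}$ is contained in a pair of consecutive indices;
* (b) $\epsilon_jP(\xi)>1/2$ for every marked $j\in J(\xi)$.

Attach to the edges the vectors
$$a_0=(1,0),\qquad a_j=(-1,-\epsilon_j),\quad a_{j\pm1}=(1,2\epsilon_j)\quad(j\text{ marked}).$$
They have the arguments $\theta_0=0$, $\theta_j=\epsilon_j\,5\pi/4$ and $\theta_{j\pm1}=\epsilon_j\arctan2$. For all cyclically consecutive indices, $0<|\theta_{j+1}-\theta_j|<\pi$. In particular, consecutive vectors are linearly independent.

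**The matrix.** Let $x=(\xi,u)\in\mathbb R^2\times\mathbb R^m$. Let $(Uu)_j$ be the sum of the $u_i$ with $i\equiv j\pmod2$; recall that $m$ is even. Fix $\kappa>\max_{X_\rho}(\xi_1+\xi_2)$ with $\kappa\ge\rho$, and put
$$W(x)=\xi_1+\xi_2+\frac\kappa\rho\sum_ju_j.$$
Apply Lemma 3, with $n=m+3$, to the matrix
$$B(\xi,u,v_0)=\Big(\sum_ju_ja_j,\ \big(\langle c_j,\xi\rangle+(Uu)_j\big)_j,\ -W(x)\Big),$$
whose rank is at most $6$. Here $v_0$ becomes the first coordinate of $v$. Put $\zeta=(\xi,u,v)$ and $b=(0,(b_j)_j,(\kappa,\dots,\kappa))$. For $R>0$ define

$$A(\zeta,\sigma,t)=\big(D\zeta+\sigma b,\ \ t-\sigma+R\nu(\zeta),\ \ 2\sigma-t+R\nu(\zeta)\big).\tag{6}$$

This matrix has order $q=9N+24$ and rank at most $6+19+3=28$. Rows, components and unit vectors are labelled by the corresponding variables. When $v=0$ and $x\ge0$, Lemma 3(i) shows that

$$\text{every }v\text{-row of }D\zeta+\sigma b\text{ is at least }\kappa\sigma-W(x),\text{ with equality for }v_0.\tag{7}$$

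**Proposition 4.** *For large $R$, the only solution of $\mathrm{CP}(A)$ is $0$. Moreover, for $y$ close enough to $-e_t$, every solution of $\mathrm{CP}(A+y)$ satisfies*

$$\sigma>1/2,\qquad\sigma-t=y_\sigma,\qquad2\sigma-t=-y_t,\tag{8}$$

*and there are no $\xi'\in\{\xi,\xi/\sigma\}$ and $\lambda\in\mathbb R$ with*

$$y_{\xi_2}=\lambda P(\xi'),\qquad0<2y_{\xi_1}\le\lambda.\tag{9}$$

*Proof.* First let $(x,0)$ solve $\mathrm{CP}(D+b)$. By (7), $\sum u_j\le\rho$, and the $u$-rows then give $\xi\in X_\rho$. Thus $\xi>0$, and so $\sum u_ja_j=0$. If $u_j>0$, then $\ell_j(\xi)=-(Uu)_j<0$. By (a) and linear independence, $u=0$. Hence $\xi\in X$ and all $v$-rows are positive.

It follows that $\nu$ is bounded away from zero on the solutions of $\mathrm{CP}(D+b)$ with $v\ne0$. Indeed, if $v\to0$ along such solutions, the $v_0$-row keeps $x$ bounded. All $v$-rows are positive at a cluster point, which forces $v=0$ nearby. Take $R$ so large that $R\nu>1$ on these solutions.

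Now let $z$ solve $\mathrm{CP}(A-re_t)$, where $r\ge0$. If $\sigma=0$, then $v=0$ by Lemma 3(ii) and $x=0$ by (7). The last row then gives $t=r=0$. If $\sigma>0$, then $\zeta/\sigma$ solves $\mathrm{CP}(D+b)$ and $R\nu(\zeta)=\sigma-t\le\sigma$. Hence $v=0$ and $t=\sigma$, and the last row gives $\sigma=r$.

For $r=0$ this proves the first assertion. For $r=1$ it shows, together with Proposition 1(i), that as $y\to-e_t$ the solutions of $\mathrm{CP}(A+y)$ cluster only at points $(\xi,0,0,1,1)$ with $\xi\in X$. So for $y$ near $-e_t$ we have $v=0$ and $\xi,\sigma,t>0$, and (8) holds. Furthermore, $\xi'\in X_\rho$, the support of $u$ lies in $J(\xi')$, and
$$\sum_ju_ja_j=-(y_{\xi_1},y_{\xi_2}).$$

If $y_{\xi_1}>0$, this support contains a marked index $j$, since all other vectors have positive first coordinate. The linear form $(\alpha_1,\alpha_2)\mapsto\epsilon_j\alpha_2-\alpha_1$ is nonnegative on $a_j$ and $a_{j\pm1}$. Hence $\epsilon_jy_{\xi_2}\le y_{\xi_1}$. But (9) and (b) would give $\epsilon_jy_{\xi_2}>\lambda/2\ge y_{\xi_1}$. ∎

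We next show that perturbations of low degree cannot remove the polygon.

**Lemma 5.** *Let $N>2p^2(p+1)$. There are $\delta,C>0$, independent of $R$, such that $\mathrm{CP}(A+y+h)$ has a solution in $C\mathbb B$ whenever $h\in\mathcal P_p$, $|h|\le2\delta$ and*
$$y=(0,y_\sigma,y_t),\qquad y_t\le0,\qquad\max(y_\sigma,-y_\sigma-y_t)=1.$$

*Proof.* We keep $v=0$, so $R$ plays no role. The vectors $y$ form a compact set, and all estimates below are uniform on it.

*Step 1: reduction to the plane.* For $\xi\in X_\rho$, consider the following system for $z=(\xi,u,0,\sigma,t)$:
$$\begin{aligned}t&=\big(-2y_\sigma-y_t-2h_\sigma(z)-h_t(z)\big)_+,\\ \sigma&=t+y_\sigma+h_\sigma(z),\\ u_j&=(\psi_j)_+,\qquad\psi_j=-\langle c_j,\xi\rangle-b_j\sigma-h_{u_j}(z).\end{aligned}$$
For $h=0$ it gives $\sigma=1$ and $\psi_j=-\ell_j$. Substitute each line into the next. For small $|h|$, this yields a contraction in $(u,\sigma,t)$ on the unit ball around the unperturbed solution. Its fixed point defines a map $z(\xi)$ with Lipschitz constant $O(1)$. Consequently, as functions of $\xi$,

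$$h(z(\xi)),\quad\sigma-1,\quad\psi_j+\ell_j\quad\text{have supremum norms and Lipschitz constants }O(|h|).\tag{10}$$

The complementarity conditions for $\sigma$ and $t$ hold by construction. By (10), $u$ is supported in $J(\xi)$. So $(Uu)_j=u_j$ on its support and $(Uu)_j\ge0$ elsewhere, and the conditions for $u$ hold too. The $\xi$-rows are
$$g(\xi)=\sum_ju_j(\xi)a_j+h_\xi(z(\xi)).$$
If $g(\xi)=0$, then $u=O(|h|)$ by linear independence. The $v$-rows are then positive by (7), and $z(\xi)$ is the required solution. Suppose therefore that $g$ has no zero in $X_\rho$.

*Step 2: forced oscillation.* Since $X_\rho$ is convex, $g$ has a continuous argument $\Theta:X_\rho\to\mathbb R$. On $\partial X_\rho$, the map $g^0=\sum_j(-\ell_j)_+a_j$ does not vanish. It has a continuous argument $\Theta^0$ that equals $\theta_j$ where only $\ell_j$ is negative, and lies between $\theta_j$ and $\theta_{j+1}$ where both $\ell_j$ and $\ell_{j+1}$ are negative. Now $g-g^0=O(|h|)$ and $\partial X_\rho$ is connected. After adding a multiple of $2\pi$ to $\Theta$, we have $|\Theta-\Theta^0|<\pi/4$ on $\partial X_\rho$.

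Put $\lambda=(\beta^2/4-\rho)^{1/2}$. For $1\le k\le N$, let
$$\Delta_k=[s_{k-1}+\lambda,\ s_k-\lambda],\qquad i=3k-1,\qquad j=3k+2.$$
On $\gamma(\Delta_k)$ we have $\ell_i,\ell_j\ge-\rho$, and all the other $\ell$'s are at least $\beta^2/4$. So this arc lies in $X_\rho$. Its endpoints lie on $\partial X_\rho$, and $\Theta^0$ takes the values $5\pi/4$ and $-5\pi/4$ there. Hence $\Theta$ takes each of the values $-\pi$, $0$, $\pi$ on the arc. Let $f$ be the second coordinate of $g\circ\gamma$. As $\Theta\circ\gamma$ is constant on each connected component of the zero set of $f$ in $\Delta_k$, that set has at least three components.

By (10), $\psi_i\circ\gamma$ decreases and $\psi_j\circ\gamma$ increases on $\Delta_k$, both at a rate of at least $\lambda$. They vanish at points $s^-<s^+$ close to $s_{k-1}+\beta/2$ and $s_k-\beta/2$, respectively. To the left of $s^-$ only $u_i$ is nonzero, and to the right of $s^+$ only $u_j$ is nonzero. By (10) again, $f$ is strictly monotone on each of these two closed end intervals.

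Therefore some component of the zero set lies in $(s^-,s^+)$, where $u=0$ and $f=h_{\xi_2}\circ z\circ\gamma$. An endpoint $s_k^*$ of that component is a zero of $f$ and a limit of points where $f\ne0$.

*Step 3: counting.* For $s$ near $s_k^*$, the point $z(\gamma(s))$ has $u=0$, $v=0$, and satisfies
$$\xi_2=\xi_1^2,\qquad t-\sigma+y_\sigma+h_\sigma=0,$$
together with one of the equations

$$t=0\qquad\text{or}\qquad2\sigma-t+y_t+h_t=0.\tag{11}$$

One alternative in (11) holds along a sequence $s\to s_k^*$ with $f(s)\ne0$, and hence also at $s_k^*$. For small $|h|$, the three resulting equations have a nonsingular Jacobian with respect to $(\xi_2,\sigma,t)$. Near $z(\gamma(s_k^*))$ they therefore define a complex curve in the variables $(\xi_1,\xi_2,\sigma,t)$, parametrized holomorphically by $\xi_1$. On this curve $h_{\xi_2}$ vanishes at $\xi_1=s_k^*$, but not identically.

Adding the equation $h_{\xi_2}=0$, we obtain an isolated solution in $\mathbb C^4$ of one of two polynomial systems, neither of which depends on $k$. Their degrees are at most $(2,p,1,p)$ and $(2,p,p,p)$. The $N$ numbers $s_k^*$ are distinct, so Bézout's inequality gives $N\le2p^2+2p^3$, a contradiction. ∎

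**Proposition 6.** *If $N>2p^2(p+1)$ and $R$ is large, then $(A,\mathbb R^q_+)$ is $p$-stable.*

*Proof.* Choose $R$ so that Proposition 4 applies, $R\mu(b)>1$, and $R\mu(w)\ge2\|w\|/\delta$ for all $w$. We prove admissibility for three matrices in turn.

*The matrix $D$.* By Lemma 3(iii), $\mathrm{CP}(D+w)$ has a regular solution for each $w\ne0$. By Proposition 1, $\mathrm{CP}(D+h)$ then has a solution of size $O(|h|)$ for small $h\in\mathcal P_p$.

*The matrix $A'(\zeta,\sigma)=(D\zeta+\sigma b,\ R\nu(\zeta)-\sigma)$.* Let $(w,y_\sigma)\neq0$. The function
$$\omega(\sigma)=R\mu(w+\sigma b)-\sigma+y_\sigma$$
is convex and piecewise affine, and tends to $+\infty$ as $\sigma\to+\infty$.

If $\omega(0)>0$, take $\sigma=0$. For $w\ne0$, Lemma 3(iii) gives a regular solution. For $w=0$ we have $y_\sigma>0$, and the small solutions just found leave the $\sigma$-row positive.

If $\omega(0)\le0$, then $y_\sigma<0$. Let $\sigma\ge0$ be the largest zero of $\omega$. Then $R\mu(w+\sigma b)=\sigma-y_\sigma>0$, so $w+\sigma b\ne0$. Choose $I\in\mathcal E$ attaining the maximum in $\mu$ at $\sigma$ and immediately to its right. The slope $R\nu(Z_Ib)-1$ of $\omega$ there is positive. This slope is the Schur complement of $D_{II}$ in the principal submatrix of $A'$ indexed by $I$ and $\sigma$. So $(Z_I(w+\sigma b),\sigma)$ is a regular solution, whether $\sigma$ is zero or positive.

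Thus every nonzero vector is $p$-admissible for $A'$. By Proposition 1(ii), so is $0$.

*The matrix $A$.* Let $y=(w,y_\sigma,y_t)\ne0$. If $y_t>0$, set $t=0$ and solve the other conditions using admissibility for $A'$. The last row is at least $y_t-O(|h|)>0$.

If $y_t\le0$ and $R\mu(w)>\max(-y_\sigma,-y_t)$, then $w\ne0$, and $(Z_Iw,0,0)$ is a regular solution for a maximizing $I$.

In the remaining case, put $r=\max(y_\sigma,-y_\sigma-y_t)$. Then $|y_\sigma|\le r$ and $|y_t|\le2r$, so $R\mu(w)\le2r$. Hence $\|w\|\le\delta r$ and $r>0$. Lemma 5, with $w/r$ absorbed into $h$, shows that $y/r$ is $p$-admissible. ∎

## 5. Degree thresholds

**Theorem 7** (Exact thresholds). *For every $p\ge1$ there is a pair $(A,K)$ that is $p$-stable but not $(p+1)$-stable. One can take for $K$ either the orthant of dimension $18(p+1)^3+24$ or a pointed polyhedral cone in $\mathbb R^{60}$. For this pair:*

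(i) *For every $C^{p+1}$ map $\varphi$ with $\varphi(0)=0$ and $\varphi'(0)=A$, the solution $0$ is semistable and hemistable. Each method (3) of degree $d\le p$, with iterates chosen near $0$, is locally well defined and satisfies $\|z_{k+1}\|\le C\|z_k\|^{d+1}$.*

(ii) *For one such map, of class $C^\infty$, and all $z_0$ in an open set of density one at $0$, no method (3) of degree $d>p$ has an iterate $z_1\in\mathbb B$.*

*Proof.* Put $d=p+1$ and $N=2d^3>2p^2(p+1)$. Each power $s^i$ with $i\le2d$ is the restriction to $\gamma$ of a monomial of degree at most $d$. So there is a polynomial $P_1$ of degree at most $d$ with $P_1(\gamma(s))=T_{2d}(s-5)$. The polynomial $P=T_d\circ T_d\circ P_1$ satisfies (5). For large $R$, the corresponding matrix (6) is $p$-stable on the orthant by Proposition 6.

For $\varepsilon>0$ put $\lambda=\varepsilon^{d^2+d+1}$, and define $h\in\mathcal P_d$ by
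$$h_\sigma=\varepsilon P_1(\xi),\qquad h_t=-\varepsilon^{d+1}T_d\Big(\frac{\sigma-t}\varepsilon\Big),$$
$$h_{\xi_1}=\frac\lambda2,\qquad h_{\xi_2}=\lambda\,T_d\Big(\frac{2\sigma-t-1}{\varepsilon^{d+1}}\Big),$$
the other components being zero. Then $|h|=O(\varepsilon)$.

Fix $C$, and suppose $z\in C\mathbb B$ solves $\mathrm{CP}(A-e_t+h)$. For small $\varepsilon$, Proposition 4 applies to $y=-e_t+h(z)$. From (8) we get successively
$$\sigma-t=\varepsilon P_1(\xi),\qquad2\sigma-t-1=\varepsilon^{d+1}T_d(P_1(\xi)),\qquad y_{\xi_2}=\lambda P(\xi).$$
Since $2y_{\xi_1}=\lambda$, this is the excluded situation (9). So $-e_t$ is not $(p+1)$-admissible.

To reduce the dimension, recall that $\operatorname{rank}A\le28$. Choose a subspace $V\subset\mathbb R^q$ of dimension $60$ containing the ranges of $A$ and $A^{T}$ and the vectors $e_{\xi_1},e_{\xi_2},e_\sigma,e_t$. Let $\Pi$ be the orthogonal projection onto $V$, and put $K=\Pi\mathbb R^q_+$. For $f:V\to V$ we have $\langle f(\Pi z),\Pi e_i\rangle=f(\Pi z)_i$. Hence, for $z\ge0$,
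$$\Pi z\text{ solves }\mathrm{CP}(f)\text{ on }K\iff z\text{ solves }\mathrm{CP}(f\circ\Pi)\text{ on }\mathbb R^q_+.$$
Since $A\Pi=A$, the pair $(A|_V,K)$ is $p$-stable.

The perturbation $h$ above has values in $V$ and satisfies $h\circ\Pi=h$. Our contradiction used only that $h(z)$ is small, which holds when $\Pi z\in C\mathbb B$. So $(A|_V,K)$ is not $(p+1)$-stable. The cone $K$ is pointed, because $z\ge0$ and $\Pi z=0$ imply $Az=0$, and hence $z=0$.

Assertions (i) and (ii) now follow from Theorem 2. ∎

For the cubic method, the map can be taken polynomial and the exceptional starting points can be removed.

**Theorem 8** (Failure of the cubic method). *Let $K=\mathbb R^{78}_+$. There is a polynomial map $\varphi$ for which $0$ is a semistable and hemistable solution of (1), and Newton's method is locally well defined and has order at least two. Nevertheless, for some $\alpha,\eta>0$, the subproblem (3) with $d=2$ has no solution in $\alpha\mathbb B$ whenever $0<\|z_k\|\le\eta$.*

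*Proof.* Take $p=1$ and $N=6$. Factor $T_6(s-5)$ into real polynomials of degrees $4$ and $2$. Write these as $P_1\circ\gamma$ and $P_2\circ\gamma$, with $P_1$ quadratic and $P_2$ affine. Let $A$ be the $1$-stable matrix (6) built from $P=P_1P_2$. With the homogeneous polynomials $\hat P_1=\sigma^2P_1(\xi/\sigma)$ and $\hat P_2=\sigma P_2(\xi/\sigma)$, put
$$\varphi(z)=Az+\hat P_1\,e_\sigma+(\sigma-t)\hat P_2\,e_{\xi_2}+\|z\|^{14}e_{\xi_1}-\|z\|^4e_t.$$
Theorem 2(i) gives the positive assertions.

Let $A+h$ be the quadratic Taylor polynomial of $\varphi$ at $z_k\ne0$. By (4), for small $\alpha$ and $\eta$, any solution $z\in\alpha\mathbb B$ of $\mathrm{CP}(A+h)$ satisfies $z=O(\|z_k\|^4)$. At such a point, Euler's identity shows that the quadratic Taylor polynomial of $\|\cdot\|^l$, for $l=4$ or $14$, has the value
$$\Big(1-l+\tfrac12l(l-1)+o(1)\Big)\|z_k\|^l\qquad(z_k\to0).$$
The leading coefficients are $3$ and $78$, respectively.

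Put $r=3\|z_k\|^4$ and write $z/r=(\xi,u,v,\sigma,t)$. This vector solves $\mathrm{CP}(A+y)$, where $y=h(z)/r\to-e_t$. By (8), $\sigma>1/2$ and $\sigma-t=r\hat P_1(\xi,\sigma)$. Therefore
$$y_{\xi_2}=r^2\sigma^3P(\xi/\sigma),\qquad y_{\xi_1}=(26+o(1))\|z_k\|^{10}.$$
Since $r^2=9\|z_k\|^8$, condition (9) holds with $\lambda=r^2\sigma^3$ when $z_k$ is small. This contradicts Proposition 4. ∎

The example of Theorem 8 satisfies the hypotheses of [2, Theorem 5] together with Bonnans's two conditions. Still, a sequence of the cubic method with $z_0\ne0$ can converge to $0$ only by jumping onto $0$ from outside $\eta\mathbb B$.

The obstruction lies in the degree of the subproblem, and it does not bound the order of other methods. For example, the Josephy–Halley method of Roubal and Valdman [13] solves two affine subproblems per step. When $\varphi''$ is Lipschitz, its two models take values $O(\|z_k\|^2)$ and $O(\|z_k\|^3)$ at $0$. By Proposition 1(ii) and (4), it is locally well defined and has order at least three for every $1$-stable pair, including that of Theorem 8.

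We do not claim that the dimensions $60$ and $78$ are minimal. The cone in $\mathbb R^{60}$ depends on $p$, and we do not know whether a single orthant carries arbitrarily large thresholds.
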